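# Optimal Dimension Reduction for Every Clustering Norm – Beyond Partitions and Linear Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the dimension of a Euclidean $k$-clustering instance can be reduced when the objective is an arbitrary monotone norm of the weighted distances to the centers. Let $b$ be the largest number of disjoint sets of coordinates that can each carry half the norm of one vector. We construct a single map from $\mathbb R^d$ to $O(\varepsilon^{-2}\log(kb))$ dimensions that preserves, up to a factor $1\pm\varepsilon$, the cost of every choice of $k$ centers under every assignment. For each norm, this is optimal among all maps once $\max(k,b)\ge\varepsilon^{-3}$.

In particular, $O(\varepsilon^{-2}\log k)$ dimensions suffice for $k$-medoids, and we obtain the same bound for min-sum clustering. The earlier bounds for both problems grow like $\log n$ in the worst case. We also construct a map into $O(\varepsilon^{-2}\log\frac1\delta)$ dimensions under which every point of $\mathbb R^d$ keeps its distances to all but a $\delta$-fraction of the data.

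## 1 Introduction

Dimension reduction replaces a clustering instance by a low-dimensional one whose solutions have nearly the same costs. An instance consists of points $A_1,\dots,A_n\in\mathbb R^d$, the rows of a matrix $A$, with weights $w_i\ge0$. For $k\ge2$, a *$k$-solution* is a matrix $Y$ with $n$ rows, at most $k$ of them distinct. The row $Y_i$ is the center serving $A_i$. We study the objective

$$\operatorname{cost}(A,Y)=\Phi\big(w_1\|A_1-Y_1\|,\dots,w_n\|A_n-Y_n\|\big).$$

Here $\Phi$ is a *monotone* norm, meaning that $\Phi(x)\le\Phi(x')$ whenever $|x|\le|x'|$ entrywise. The norms $\ell_1,\ell_2,\ell_\infty$ give $k$-median, $k$-means and $k$-center. Others give ordered and socially fair clustering [1, 5].

For $k$-means, Becchetti et al. [3] showed that a random projection onto $O_\varepsilon(\log k+\log\log n)$ dimensions preserves the cost of all partitions. Makarychev, Makarychev and Razenshteyn [15] obtained $O(\varepsilon^{-2}\log(k/\varepsilon))$, for every fixed $\ell_z$ norm with $z<\infty$.

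These guarantees recompute the centers after projecting, and they break down when the centers are restricted. If the centers must be data points ($k$-medoids), a Gaussian projection needs $\Omega(\log n)$ dimensions [7, 11]. Becchetti et al. already distinguished between preserving all partitions and preserving all center sets. To construct coresets, they bridged the two by applying a terminal embedding to a summary of the data. We ask for both guarantees at once.

**Definition 1.1.** A map $f:\mathbb R^d\to\mathbb R^m$, applied to matrices row by row, is an *$(\varepsilon,k)$-embedding* of an instance if every $k$-solution $Y$ satisfies
$$\operatorname{cost}(f(A),f(Y))=(1\pm\varepsilon)\operatorname{cost}(A,Y).$$

Such a map works simultaneously for all restrictions on the centers and all constraints on the assignment, such as capacities. Terminal embeddings [16] provide one with $m=O(\varepsilon^{-2}\log n)$. We show that the right replacement for $n$ is governed by a single parameter of the norm.

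**Definition 1.2.** The *breadth* of $\Phi$ is the largest $b$ for which there are a nonzero $x\ge0$ and disjoint sets $G_1,\dots,G_b\subseteq[n]$ with $\Phi(x\mathbf 1_{G_j})\ge\frac12\Phi(x)$ for all $j$. Products of vectors are entrywise.

Theorems 5.2 and B.1 together give our main result.

> For every monotone norm of breadth $b$, every instance has an $(\varepsilon,k)$-embedding into $O(\varepsilon^{-2}\log(kb))$ dimensions. For every such norm, some instance requires $\Omega(\varepsilon^{-2}\log(kb))$ dimensions, provided that $k\le n$, $\varepsilon\le 1/480$ and $\max(k,b)\ge\varepsilon^{-3}$.

The $\ell_z$ norm has breadth at most $2^z$, and a maximum of $g$ weighted $\ell_z$ norms has breadth at most $2^zg$. The sum of the $\ell$ largest entries has breadth $\Theta(n/\ell)$. Table 1 lists some consequences.

| Problem | Earlier bound | Here |
|---|---|---|
| $k$-median, $k$-means, all centers and assignments | $\log n$ [16] | $\log k$ |
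| $k$-medoids | $\mathrm{ddim}+\log k+\log\log n$ [11] | $\log k$ |
| Min-sum clustering (Appendix C) | $\mathrm{ddim}+\log k+\log\log n$ [9] | $\log k$ |
| $\ell_z$ norm | $\log k+z^2$, partitions only [15] | $\log k+z$ |
| Sum of the $\ell$ largest distances | $\log n$ [16] | $\log(kn/\ell)$ |
| Socially fair $k$-means, $g$ groups | $\log n$ [16] | $\log(kg)$ |

*Table 1: Target dimensions in units of $\varepsilon^{-2}$. The earlier bounds are the best we know of, with factors $\log\frac1\varepsilon$ suppressed. The doubling dimension $\mathrm{ddim}$ can be of order $\log n$.*

The map $f$ has to be nonlinear and data dependent (Appendix B). If the data and the centers may be mapped separately, however, our proof lets the data be mapped by a plain Gaussian projection. Hence an oblivious projection onto $O(\varepsilon^{-2}\log(kb))$ dimensions preserves all partition costs, for any given monotone norm.

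The proof also yields a statement with no reference to clustering (Theorem 5.3). Every weighted point set has a map into $O(\varepsilon^{-2}\log\frac1\delta)$ dimensions that preserves the distances from *every* point of $\mathbb R^d$ to a $(1-\delta)$-fraction of the set. Uniform weights and $\delta=1/(2n)$ recover the theorem of Narayanan and Nelson [16].

### 1.1 Related Work

**Random Projections for Clustering.** Cohen et al. [8] obtained a $(9+\varepsilon)$-approximation for $k$-means in $O(\varepsilon^{-2}\log k)$ dimensions, which [3, 15] improved to $1+\varepsilon$. Charikar and Waingarten [7] derived bounds for preserving the optimal value from coresets. The results of Jiang et al. [11] for discrete centers, and of Dallal and Krauthgamer [9] for min-sum clustering, come with nearly matching lower bounds for Gaussian maps. Our results show that these lower bounds do not extend to general maps.

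**Terminal Embeddings.** These were introduced by Elkin, Filtser and Neiman [10], and distortion $1+\varepsilon$ was achieved in [14, 16]. From this line of work we take the extra coordinate, the use of a nearest terminal as origin, and duality over a convex hull on which the projection is accurate.

**Slack and Change of Density.** Embeddings that may distort a small fraction of the distances were studied for general metrics in [2]. Lemma 2.2 is a version of the density nets of Chan, Dinitz and Gupta [6]. Lemma 2.1 is a finite version of the change-of-density theorems of Maurey and Pisier, see [17]. The sequence in Section 4 resembles those used for $K$-functionals in interpolation theory [4]. Our lower bound uses the point configuration of Larsen and Nelson [12].

**Organization.** Section 2 collects the tools, and Section 3 explains the argument. Section 4 proves a deterministic extension theorem, from which Section 5 derives the embeddings. The appendices contain the deferred proofs (A), the lower bound (B), and the result for min-sum clustering (C).

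## 2 Preliminaries

We write $\alpha\lesssim\beta$ if $\alpha\le C\beta$ for an absolute constant $C$. We regard $\mathbb R^m$ as the subspace of $\mathbb R^{m+1}$ with last coordinate zero. Given a probability vector $\mu$ on $[n]$, let $\|\xi\|_p=(\sum_i\mu_i|\xi_i|^p)^{1/p}$. The three lemmas of this section are proved in Appendix A.

The breadth enters the upper bound only through the first lemma.

**Lemma 2.1.** *Let $\Phi$ have breadth $b$, and let $x\ge0$. There is a probability vector $\mu$ such that $\Phi(x\xi)\le8\Phi(x)$ whenever $\xi\ge0$, $p\ge3\ln(16b)$ and $\|\xi\|_p\le1$.*

**Lemma 2.2.** *For every $\mu$ and $\delta\in(0,1)$, there is a set $Z$ of at most $1/\delta$ data points such that every $y\in\mathbb R^d$ satisfies*
$$\mu\{i:\operatorname{dist}(A_i,Z)>4\|A_i-y\|\}\le\delta.$$

The next fact follows by applying the Hahn–Banach theorem to the diagonal of $V\times V$.

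**Fact 2.3.** *Let $F$ be a linear functional on $V$ with $|F|\le N_1+N_2$, where $N_1,N_2$ are seminorms. Then $F=F_1+F_2$ for linear functionals with $|F_1|\le N_1$ and $|F_2|\le N_2$.*

**Random Projections.** Throughout, $S$ is a $d\times m$ matrix with independent $\mathcal N(0,1/m)$ entries, and $X_v=\|vS\|-\|v\|$. The Gaussian width of a set $K$ is $\omega(K)=\mathbb E\sup_{v\in K}\langle\zeta,v\rangle$, for a standard Gaussian vector $\zeta$. We write $\|\cdot\|_K$ for the norm with unit ball $K$, and $\|\cdot\|_{\psi_2}$ for the subgaussian norm.

**Theorem 2.4** ([13], and [18, Sections 8.5, 8.6 and 9.1]).

1. *For all $u,v$, we have $\|X_u-X_v\|_{\psi_2}\lesssim\|u-v\|/\sqrt m$.*
2. *Let $W$ be a continuous process on a compact set $K\subset\mathbb R^d$ with $\|W_u-W_v\|_{\psi_2}\le\beta\min(\|u-v\|,1)$. For $\tau\ge0$, with probability at least $1-2e^{-\tau^2}$,*
$$\sup_{u,v\in K}|W_u-W_v|\lesssim\beta(\omega(K)+\tau).$$

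Part 2 is the generic chaining tail bound for the metric $\min(\|u-v\|,1)$. This metric has diameter at most 1, and its $\gamma_2$ functional is $O(\omega(K))$ by the majorizing measure theorem.

**Lemma 2.5.** *Let $q\ge2$, $\eta>0$ and $m\ge Cq/\eta^2$. Let $K$ be a symmetric convex body in the unit ball with $\omega(K)\le5\sqrt q$.*

1. *With probability at least $1-2e^{-q}$, we have $|X_v|\le\eta\|v\|_K$ for all $v$.*
2. *For each $\|u\|\le1$ there is a random variable $t(u,K)\ge1$ with $\mathbb E\,t(u,K)^{2q}\le5^q$ such that, for all $\alpha\in\mathbb R$ and all $v$,*
$$|X_{\alpha u+v}-X_v|\le\eta\big(t(u,K)|\alpha|+\|v\|_K\big).$$

## 3 Our Techniques

A key observation in [3] is that $O(\varepsilon^{-2}\log\frac1\delta)$ dimensions preserve all but a $\delta$-fraction of the pairwise distances. That is not enough here. A solution may pick precisely the rare center from which most distances are wrong. We therefore reposition each center.

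Let $Z$ be an optimal set of centers, and write $A_i=z_i+r_iu_i$ with $z_i\in Z$ and $r_i=\operatorname{dist}(A_i,Z)$. For each $y$ we seek an image whose distance to $A_iS$ has error at most
$$\varepsilon\big(\|A_i-y\|+\xi_ir_i\big),\qquad\text{where }\|\xi\|_p\le1.$$
The vector $\xi$ may depend on $y$. For $p$ of order $\log(kb)$, the maximum of $k$ such vectors still has bounded norm, and Lemma 2.1 charges the resulting error to the optimum.

The projection distorts some of the $u_i$. It is nevertheless accurate on all their well-spread averages, since these form a set of Gaussian width at most $\sqrt p$. This provides a norm $N$ with $|X_v|\le N(v)$ for all $v$.

The duality argument for terminal embeddings now controls *squared* distances up to an additive error. If $y$ is much closer to $A_i$ than to $Z$, this leaves an error of order $\sqrt\varepsilon\,r_i$ in the distance itself. Enlarging $Z$ until such points are negligible would multiply the term $\log b$ by $\log\frac1\varepsilon$. Our main tool is an extension theorem that avoids the square root. We approach $y$ along a staircase of points, halving the distance and doubling the budget for $N$ at each step. We then glue the tangent approximations of the distortion at these points into one linear functional.

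Finally, a data point must have the same image as a client and as a center. The extension theorem shows that its corrected position is close enough to $A_iS$ to serve in both roles.

## 4 A Staircase Decomposition

Let $V$ be a finite-dimensional vector space, and let $T:V\to H$ and $T':V\to H'$ be linear maps into Euclidean spaces. Put
$$\operatorname{dev}(x)=\big|\|Tx\|-\|T'x\|\big|,\qquad \operatorname{len}(x)=\max(\|Tx\|,\|T'x\|).$$
Let $N$ be a norm on $V$ and $\eta>0$ a number such that
$$\operatorname{dev}\le N\qquad\text{and}\qquad\eta\operatorname{len}\le N.\tag{1}$$

An individual data point may have very large norm $N$, so we need two finer measurements. The first is
$$a(x)=\sup_{v\in V}\big(\operatorname{dev}(x+v)-N(v)\big).$$
It satisfies $\operatorname{dev}\le a\le N$, and $a(rx+v)\le r\,a(x)+N(v)$ for $r\ge0$.

The second is an *$N$-average*. By this we mean a finite sum $M=\sum_s\alpha_s|\lambda_s|$, where the $\lambda_s$ are linear functionals with $|\lambda_s|\le N$, and the coefficients $\alpha_s\ge0$ sum to at most 1.

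**Theorem 4.1.** *For every $y\in H$ there are a point $\hat y\in H'\times\mathbb R$ and an $N$-average $M$ with the following properties. Write $D(x)=\|Tx-y\|$ and $D'(x)=\|T'x-\hat y\|$. Then for all $x\in V$:*

1. $|D'(x)-D(x)|\lesssim N(x)$.
2. $|D'(x)-D(x)|\lesssim a(x)+M(x)+\dfrac{M(x)^2}{\eta\operatorname{len}(x)}$, *where the last term is present only if $y\ne0$ and $D(x)\le\|y\|/2$.*

For $y=0$ we take $\hat y=0$ and $M=0$. From now on, let $y\neq0$.

**The staircase.** Start with $x_0=0$. Given $x_j$, define
$$D_j=D(x_j),\qquad U_j=\{x:D(x)\le D_j/2\},\qquad \nu_j=\min_{x\in U_j}N(x),$$
with $\nu_j=\infty$ if $U_j$ is empty. If $\nu_j>D_j$, stop and set $J=j$. Otherwise, let $x_{j+1}$ minimize $D$ on $\{x:N(x)\le2\nu_j\}$.

**Observation 4.2.** *The construction stops. We have $D_{j+1}\le D_j/2$ for $j<J$, and $\nu_{j+1}\ge2\nu_j$ for $j+1<J$. Moreover $\nu_0\le\dots\le\nu_J$, and $\nu_j\ge2^{j-2}\eta\|y\|$ for $j\le J$.*

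*Proof.* The point defining $\nu_j$ is a candidate for $x_{j+1}$. Hence $D_{j+1}\le D_j/2$, the sets $U_j$ are nested, and the $\nu_j$ are nondecreasing. Points of $U_0$ have $\|Tx\|\ge\|y\|/2$, so $\nu_0\ge\eta\|y\|/2>0$ and the construction stops.

If $j+1<J$, then $D_{j+1}\ge\nu_{j+1}>0$. Every $x$ with $N(x)\le2\nu_j$ has $D(x)\ge D_{j+1}$, and therefore lies outside $U_{j+1}$. This gives the doubling, and the last bound follows. ∎

Let $\Delta(u,v)=\langle T'u,T'v\rangle-\langle Tu,Tv\rangle$ and $\Delta(u)=\Delta(u,u)$. Then
$$|\Delta(u)|\le\operatorname{dev}(u)\big(2\|Tu\|+\operatorname{dev}(u)\big).\tag{2}$$
Rescaling to $N(u)=N(v)=1$ and applying (2) to $u+v$ and $u-v$ gives
$$|\Delta(u,v)|\le2\big(N(u)\|Tv\|+N(v)\|Tu\|+N(u)N(v)\big).\tag{3}$$

The tangent to $\Delta$ at $x_j$ is the affine function $P_j(x)=\Delta(x)-\Delta(x-x_j)$. Note that $P_0=0$. Consecutive tangents differ by a linear functional plus a term that is small near $y$.

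**Lemma 4.3.** *There is an absolute constant $C_1$ such that for each $j<J$,*
$$P_{j+1}-P_j=C_1D_j\lambda_j+R_j,$$
*where $\lambda_j$ is linear, $|\lambda_j|\le N$, and $|R_j|\le C_1\nu_jD$.*

*Proof.* We have $(P_{j+1}-P_j)(x)=\Delta(u,v)$ for $u=x_{j+1}-x_j$ and $v=2x-x_j-x_{j+1}$. These vectors satisfy
$$N(u)\le4\nu_j,\quad\|Tu\|\le2D_j,\quad N(v)\le2N(x)+4\nu_j,\quad\|Tv\|\le2D(x)+2D_j.$$
Since $\nu_j\le D_j$, inequality (3) gives
$$|\Delta(u,v)|\lesssim D_jN(x)+\nu_jD(x)+\nu_jD_j.$$
Every $x$ satisfies $N(x)\ge\nu_j$ or $D(x)>D_j/2$, so the last term is absorbed by the other two.

Let $F$ be the linear functional on $V\times\mathbb R$ with $F(x,1)=(P_{j+1}-P_j)(x)$. By homogeneity, and by continuity at $t=0$,
$$|F(x,t)|\le C_1D_jN(x)+C_1\nu_j\|Tx-ty\|.$$
Split $F$ by Fact 2.3. The first summand vanishes at $(0,1)$, so it is a linear function of $x$ alone. Now set $t=1$. ∎

Define the linear functional $L=C_1\sum_{j<J}D_j\lambda_j$. For $x\in V$, let $\ell=\ell(x)$ be the number of the sets $U_0\supseteq\dots\supseteq U_J$ that contain $x$. With $\nu_{-1}=0$, put
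$$s(x)=a(x)+\nu_{\ell-1}+\sum_{\ell\le j<J}2^{\ell-j}|\lambda_j(x)|.$$
Since $\nu_{\ell-1}\le N(x)$, we have $s\le4N$.

**Lemma 4.4.** *For all $x$, we have $|\Delta(x)-L(x)|\lesssim s(x)\big(D(x)+s(x)\big)$.*

*Proof.* Let $i=\min(\ell,J)$. By Lemma 4.3,
$$\Delta(x)-L(x)=\Delta(x-x_i)+\sum_{j<i}R_j(x)-C_1\sum_{i\le j<J}D_j\lambda_j(x).$$

For the first term, $N(x_i)\le2\nu_{\ell-1}$ implies $\operatorname{dev}(x-x_i)\le2s(x)$. Also $\|T(x-x_i)\|\le D(x)+D_i$. If $\ell\le J$, then $x\notin U_i$ and $D_i<2D(x)$. If $\ell=J+1$, then $D_i<\nu_J\le s(x)$. In both cases (2) gives the claimed bound.

By Observation 4.2, the second term has absolute value at most $2C_1\nu_{i-1}D(x)\le2C_1s(x)D(x)$.

The last sum is empty unless $\ell<J$. In that case $D_j\le2^{\ell-j}D_\ell\le2^{\ell-j+1}D(x)$ for $j\ge\ell$, so the sum contributes at most $2C_1s(x)D(x)$. ∎

It remains to turn $L$ into a point.

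*Proof of Theorem 4.1.* With the linear functional $\psi(x)=\langle Tx,y\rangle+L(x)/2$, define
$$Q(x)=\|T'x\|^2-2\psi(x)+\|y\|^2=D(x)^2+\Delta(x)-L(x).$$
By Lemma 4.4 and $s\le4N$, we have $Q\ge D^2-CN(D+N)\ge-C_2^2N^2$ for an absolute constant $C_2$. Applying this to all real multiples of $x$ yields
$$|\psi(x)|\le\|y\|\big(\|T'x\|^2+C_2^2N(x)^2\big)^{1/2}.$$

Equip $H'\times V$ with the norm $(\|u\|^2+C_2^2N(x)^2)^{1/2}$. By the Hahn–Banach theorem, $\psi$ extends from the subspace $\{(T'x,x)\}$ to a functional of norm at most $\|y\|$. This gives $y_0\in H'$, $h\ge0$ and a linear $\lambda_*$ with $|\lambda_*|\le N$ such that
$$\psi(x)=\langle T'x,y_0\rangle+C_2h\lambda_*(x),\qquad\|y_0\|^2+h^2=\|y\|^2.$$

Set $\hat y=(y_0,h)$. Then $D'^2=Q+2C_2h\lambda_*$, and $h\le D'(x)$ for every $x$. Therefore
$$|D'^2-D^2|\lesssim(s+|\lambda_*|)(D+D')+s^2.$$
Where $D+D'>s$, divide by $D+D'$. Elsewhere, $|D'-D|\le s$. Thus
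$$|D'-D|\lesssim s+|\lambda_*|\le5N,\tag{4}$$
which proves part 1.

For part 2, observe that each nonempty $U_j$ is convex and disjoint from $\{N<\nu_j\}$. Hence there is a linear $\theta_j$ with $|\theta_j|\le N$ and $\theta_j\ge\nu_j$ on $U_j$. If $U_j$ is empty, let $\theta_j=0$. The function
$$M=\frac18\Big(|\lambda_*|+\sum_{j<J}2^{-j/2}|\lambda_j|+\sum_{j\le J}2^{-j/2}|\theta_j|\Big)$$
is an $N$-average.

If $\ell\ge1$, then $\nu_{\ell-1}\le\theta_{\ell-1}(x)\lesssim2^{\ell/2}M(x)$. Using also $2^{\ell-j}\le2^{(\ell-j)/2}$ for $j\ge\ell$, we deduce from (4) that
$$|D'(x)-D(x)|\lesssim a(x)+2^{\ell/2}M(x).\tag{5}$$
This settles the case $\ell=0$.

Otherwise $D(x)\le\|y\|/2$, so $\operatorname{len}(x)\le\frac32\|y\|+a(x)$. If $a(x)\ge\|y\|$, then $\|\hat y\|=\|y\|$ gives $D(x)+D'(x)\le4a(x)$, and we are done. If not, then $\operatorname{len}(x)\le\frac52\|y\|$, and Observation 4.2 gives
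$$2^{\ell}\eta\operatorname{len}(x)\lesssim\nu_{\ell-1}\lesssim2^{\ell/2}M(x).$$
So $2^{\ell/2}\lesssim M(x)/(\eta\operatorname{len}(x))$, which we insert in (5). ∎

## 5 Analysis of the Embedding

We now combine Theorem 4.1 with a random projection. All our upper bounds follow from the next lemma.

**Lemma 5.1.** *Let $Z\subset\mathbb R^d$ be finite and nonempty, let $r_i=\operatorname{dist}(A_i,Z)$, and let $\mu$ be a probability vector. Let $p\ge\max(2,\ln|Z|)$, $\varepsilon\in(0,\frac12]$ and $m\ge Cp/\varepsilon^2$. With probability at least $1-e^{-p}$, there are maps $f:\mathbb R^d\to\mathbb R^{m+1}$ and $g:\mathbb R^{m+1}\to\mathbb R^{d+1}$ for which the following holds with both $B=AS$ and $B=f(A)$.*

1. *For every $y\in\mathbb R^d$ there is $\xi\ge0$ with $\|\xi\|_p\le1$ such that, for all $i$,*
$$\big|\|B_i-f(y)\|-\|A_i-y\|\big|\le\varepsilon\big(\|A_i-y\|+\xi_ir_i\big).$$
2. *For every $y\in\mathbb R^{m+1}$ there is $\xi\ge0$ with $\|\xi\|_p\le1$ such that, for all $i$,*
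$$\big|\|A_i-g(y)\|-\|B_i-y\|\big|\le\varepsilon\big(\|B_i-y\|+\xi_ir_i\big).$$

*Proof.* Let $q=2p$, and let $\eta\le\frac12$ be a sufficiently small constant multiple of $\varepsilon$. Write $A_i=z_i+r_iu_i$, where $z_i\in Z$ is nearest to $A_i$ and $\|u_i\|=1$. We make identical choices for identical points.

**The good event.** Let $K$ be the convex hull of three sets:

- the unit vectors $(z-z')/\|z-z'\|$ for distinct $z,z'\in Z$;
- the averages $\sum_i\mu_ih_iu_i$ with $\|h\|_{q/(q-1)}\le1$;
- the Euclidean ball of radius $d^{-1/2}$.

All three are symmetric and lie in the unit ball. Their widths are at most $2\sqrt{\ln|Z|}$, $\mathbb E\|(\langle\zeta,u_i\rangle)_i\|_q\le\sqrt q$, and $1$, respectively. So Lemma 2.5 applies to $K$ and to each $K_j=\operatorname{conv}(K\cup\{\pm u_j\})$. Put
$$t_i=t(u_i,K),\qquad t_{ij}=t(u_i,K_j),\qquad\sigma_j=\Big(\sum_i\mu_i\,t_{ij}^q\,t_{ji}^q\Big)^{1/q}.$$
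By Cauchy–Schwarz, $\|(t_i)_i\|_q^q$ and $\|\sigma\|_q^q$ have expectation at most $5^q$. By Markov's inequality and Lemma 2.5, with probability at least $1-4e^{-q}\ge1-e^{-p}$,
$$|X_v|\le\eta\|v\|_K\ \text{ for all }v,\qquad\|(t_i)_i\|_q\le5e,\qquad\|\sigma\|_q\le5e.$$
Fix such an $S$.

**A norm for each data point.** Fix $j\in[n]$. Starting from $v$, add first $\beta u_i$ and then $\alpha u_j$, applying Lemma 2.5 each time. This gives
$$|X_{\alpha u_j+\beta u_i+v}|\le\eta\big(t_{ji}|\alpha|+(t_i+1)|\beta|+3\|v\|_K\big).$$
The opposite order gives
$$|X_{\alpha u_j+\beta u_i+v}|\le\eta\big((t_j+1)|\alpha|+t_{ij}|\beta|+3\|v\|_K\big).$$
We use the first bound if $t_{ji}\le\sigma_j$, and the second otherwise. With
$$\rho_j=\sigma_j+t_j+1,\qquad\tau_i=t_i+1+t_{ij}\mathbf 1[t_{ji}>\sigma_j],$$
we obtain
$$|X_{\alpha u_j+\beta u_i+v}|\le\eta\big(\rho_j|\alpha|+\tau_i|\beta|+3\|v\|_K\big).\tag{6}$$
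Here $\|\rho\|_q\lesssim1$. The last summand of $\tau_i$ is at most $t_{ij}t_{ji}/\sigma_j$, so $\|\tau\|_q\lesssim1$ holds for *every* $j$.

Define the norm
$$N_j(x)=\eta\min_{\alpha\in\mathbb R}\big(\rho_j|\alpha|+3\|x-\alpha u_j\|_K\big).$$
Let $T,T'$ be the identity of $\mathbb R^d$ and the map $x\mapsto xS$, in either order. By (6), $\operatorname{dev}\le N_j$. Since $\rho_j\ge3$, we have $N_j\ge3\eta\|\cdot\|$, and hence $\operatorname{len}\le\|\cdot\|+N_j\le N_j/\eta$. Thus (1) holds for $N=N_j$. By (6) and the definition of $N_j$, we also have
$$a(u_i)\le\eta\tau_i,\qquad N_j(u_j)\le\eta\rho_j,\qquad N_j\le3\eta\|\cdot\|_K.\tag{7}$$

**The maps.** For $f$, take $T$ to be the identity, with $H=\mathbb R^d$ and $H'=\mathbb R^m$. For $g$, take $Tx=xS$, with $H=\mathbb R^{m+1}$ and $H'=\mathbb R^d$.

Given $y\in H$, choose $z\in Z$ minimizing $\|y-Tz\|$, and let $N=N_1$. The one exception is that, when defining $f$ at a data point $y=A_j$, we take $z=z_j$ and $N=N_j$. Apply Theorem 4.1 to the vector $y-Tz$. The image of $y$ is $T'z$ plus the resulting point.

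**The error.** We evaluate the theorem at $x=A_i-z=r_iu_i+(z_i-z)$. Then $D=\|TA_i-y\|$, and $D'$ is the distance from $T'A_i$ to the image of $y$. Since $\|Tu_i\|\le1+\eta\tau_i\le2\tau_i$,
$$\|y-Tz\|\le\|y-Tz_i\|\le D+2\tau_ir_i.\tag{8}$$
Distances within $Z$ are preserved up to $1\pm\eta$. So $\|z_i-z\|\le4(D+2\tau_ir_i)$, and (7) gives $N(z_i-z)\lesssim\eta(D+\tau_ir_i)$.

A linear functional with $|\lambda|\le N$ is bounded by $3\eta$ on $K$. As $K$ contains the averages listed above, duality gives $\|(\lambda(u_i))_i\|_q\le3\eta$. By the triangle inequality, the numbers $\kappa_i=M(u_i)/\eta$ satisfy $\|\kappa\|_q\le3$. Altogether,
$$a(x)+M(x)\lesssim\eta\big(D+(\tau_i+\kappa_i)r_i\big).$$

The quadratic term of Theorem 4.1 occurs only if $D\le\|y-Tz\|/2$. In that case (8) gives $D\le2\tau_ir_i$. Since $\operatorname{len}(x)\ge\|A_i-z\|\ge r_i$, the term is $O(\eta(\tau_i+\kappa_i)^2r_i)$. In all cases,
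$$|D'-D|\lesssim\eta\big(D+(\tau_i+\kappa_i)^2r_i\big),\qquad\|(\tau+\kappa)^2\|_p=\|\tau+\kappa\|_q^2\lesssim1.$$
This proves both claims for $B=AS$.

Finally, consider $y=A_j$. Part 1 of Theorem 4.1 at $x=r_ju_j$, together with (7), gives
$$\|f(A_j)-A_jS\|\lesssim\eta\rho_jr_j.$$
Since $\|\rho\|_p\lesssim1$, the triangle inequality transfers both claims to $B=f(A)$. ∎

**Theorem 5.2.** *Fix an instance and a monotone norm of breadth $b$. Let $\varepsilon,\delta\in(0,\frac12]$ and $m\ge C\varepsilon^{-2}\log(kb/\delta)$. With probability at least $1-\delta$, there are maps $f:\mathbb R^d\to\mathbb R^{m+1}$ and $g:\mathbb R^{m+1}\to\mathbb R^{d+1}$ such that, for both $B=AS$ and $B=f(A)$,*
$$\operatorname{cost}(B,f(Y))=(1\pm\varepsilon)\operatorname{cost}(A,Y),\qquad\operatorname{cost}(A,g(Y'))=(1\pm\varepsilon)\operatorname{cost}(B,Y')$$
*for all $k$-solutions $Y$ in $\mathbb R^d$ and $Y'$ in $\mathbb R^{m+1}$. In particular, $f$ is an $(\varepsilon,k)$-embedding.*

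*Proof.* Let $Z$ be the center set of an optimal solution, so that $\Phi(wr)=\mathrm{OPT}$. Take $\mu$ from Lemma 2.1 for $x=wr$. Apply Lemma 5.1 with $p=3\ln(16kb/\delta)$.

Given $Y$, let $\xi$ be the entrywise maximum of the vectors that the lemma provides for its centers. Then $\|\xi\|_p\le k^{1/p}\le2$. Monotonicity and the triangle inequality give
$$\begin{aligned}|\operatorname{cost}(B,f(Y))-\operatorname{cost}(A,Y)|&\le\varepsilon\operatorname{cost}(A,Y)+\varepsilon\Phi(wr\xi)\\&\le\varepsilon\operatorname{cost}(A,Y)+16\varepsilon\,\mathrm{OPT}\\&\le17\varepsilon\operatorname{cost}(A,Y).\end{aligned}$$
In the same way,
$$|\operatorname{cost}(A,g(Y'))-\operatorname{cost}(B,Y')|\le\varepsilon\operatorname{cost}(B,Y')+16\varepsilon\,\mathrm{OPT}.$$
Here $\mathrm{OPT}\le\operatorname{cost}(A,g(Y'))$, because deleting the last coordinate of the centers cannot increase the cost. Running the argument with $\varepsilon/50$ in place of $\varepsilon$ gives both statements. ∎

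Minimizing over assignments shows that the cost of every center set is preserved. Minimizing over centers, and using both $f$ and $g$, shows that the cost of every partition is preserved. The latter holds for the oblivious sketch $AS$ as well as for $f(A)$.

**Theorem 5.3.** *For every $A$, every $\mu$ and all $\varepsilon,\delta\in(0,\frac12]$, there is a map $f$ from $\mathbb R^d$ to $O(\varepsilon^{-2}\log\frac1\delta)$ dimensions such that every $y\in\mathbb R^d$ satisfies*
$$\mu\big\{i:\|f(A_i)-f(y)\|=(1\pm\varepsilon)\|A_i-y\|\big\}\ge1-\delta.$$

*Proof.* Take $Z$ from Lemma 2.2 with parameter $\delta/2$. Apply Lemma 5.1 with $p=\log_2(2/\delta)$ and accuracy $\varepsilon/9$. For each $y$, the sets $\{i:\xi_i>2\}$ and $\{i:r_i>4\|A_i-y\|\}$ have measure at most $\delta/2$ each. Outside them, the error is at most $\varepsilon\|A_i-y\|$. ∎

**Remark 5.4.** For the $\ell_z$ norm, any constant-factor approximation can serve as $Z$, with $\mu_i$ proportional to $(w_ir_i)^z$ and $p\ge z$. Given $Z$, $\mu$ and $S$, a valid image $(v,h)$ of a point $y$ is described by a convex program. Indeed, with $s=\|v\|^2+h^2$, the squared distances to the points $A_iS$ are affine in $(v,s)$ on the convex set $s\ge\|v\|^2$. The least admissible $\xi_i^p$ is a convex function of the $i$th squared distance. For $y=A_j$, one also minimizes the squared distance to $A_jS$.

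## A Deferred Proofs

*Proof of Lemma 2.1.* We may assume $\Phi(x)=1$. Write $\Psi(G)=\Phi(x\mathbf 1_G)$.

Among any $b+1$ disjoint sets, one has at most half the $\Psi$-value of their union. Given $(b+1)^\ell$ disjoint sets, we can group them into $b+1$ equal blocks and recurse. Hence one of them has $\Psi\le2^{-\ell}$. Fix $\ell\ge1$ and let $h=(2(b+1))^\ell$. It follows that the average of $\Psi$ over any $h$ disjoint sets is at most $2^{1-\ell}$.

Let $G$ be a random set with $\Pr[i\in G]\le1/(2h)$ for all $i$. Draw independent copies $G_1,\dots,G_h$, and let $G_s'$ consist of the elements that lie in $G_s$ only. Then $\mathbb E[\mathbf 1_{G'_s}\mid G_s]\ge\frac12\mathbf 1_{G_s}$. Jensen's inequality and monotonicity give $\mathbb E\Psi(G_s')\ge\frac12\mathbb E\Psi(G)$. The sets $G'_s$ are disjoint, so $\mathbb E\Psi(G)\le2^{2-\ell}$.

Let $\mathcal F_\ell=\{G:\Psi(G)>2^{2-\ell}\}$. We have shown that every distribution on $\mathcal F_\ell$ covers some index with probability greater than $1/(2h)$. By the minimax theorem, some probability vector $\mu^{(\ell)}$ gives every set in $\mathcal F_\ell$ mass at least $1/(2h)$. If $\mathcal F_\ell$ is empty, any $\mu^{(\ell)}$ will do. Then $\mu=\sum_{\ell\ge1}2^{-\ell}\mu^{(\ell)}$ gives every set in $\mathcal F_\ell$ mass at least $(16b)^{-\ell}$.

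Now let $\|\xi\|_p\le1$ and $E_\ell=\{i:\xi_i>(3/2)^\ell\}$. Since $\mu(E_\ell)<(3/2)^{-\ell p}\le(16b)^{-\ell}$, we have $\Psi(E_\ell)\le2^{2-\ell}$. From $\xi\le\frac32+\frac12\sum_{\ell\ge1}(3/2)^\ell\mathbf 1_{E_\ell}$ we conclude that
$$\Phi(x\xi)\le\tfrac32+2\sum_{\ell\ge1}(3/4)^\ell<8.\qquad∎$$

*Proof of Lemma 2.2.* Let $R(y)$ be the least radius of a closed ball around $y$ of mass at least $\delta$. The function $R$ is 1-Lipschitz. Scan the data points by increasing $R$, and put a point in $Z$ if its ball is disjoint from the balls of the points chosen earlier. Then $|Z|\le1/\delta$ and $\operatorname{dist}(A_i,Z)\le2R(A_i)$.

The points with $\|A_i-y\|<R(y)$ have mass less than $\delta$. Every other point has $R(A_i)\le R(y)+\|A_i-y\|\le2\|A_i-y\|$. ∎

*Proof of Lemma 2.5.* On $K$ we have $\|u-v\|\le2\min(\|u-v\|,1)$, and $X_0=0$. Part 1 follows from Theorem 2.4 with $\tau=\sqrt q$ and from homogeneity.

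For part 2, let $W_v=X_{u+v}-X_v$. Pairing the four terms of $W_v-W_{v'}$ in the two possible ways gives
$$\|W_v-W_{v'}\|_{\psi_2}\lesssim\min(\|v-v'\|,1)/\sqrt m.$$
Also $\|W_0\|_{\psi_2}\lesssim1/\sqrt m$. For an integer $s\ge1$, apply Theorem 2.4 on $sK$ with $\tau=s\sqrt q$. It shows that $\sup_{v\in sK}|W_v|\le s\eta$, except with probability $4e^{-s^2q}$.

Let $t\ge1$ be the least integer such that this bound holds for all $s\ge t$. Choosing $s=\max(t,\lceil\|v\|_K\rceil)$ gives $|W_v|\le\eta(t+\|v\|_K)$. The case of general $\alpha$ follows by homogeneity. Finally,
$$\mathbb E\,t^{2q}\le1+4\sum_{s\ge1}\big((s+1)^2e^{-s^2}\big)^q\le1+4\cdot2^q\le5^q.\qquad∎$$

## B A Matching Lower Bound for Every Norm

**Theorem B.1.** *Let $\Phi$ be a monotone norm on $\mathbb R^n$ of breadth $b$. Let $2\le k\le n$, $\varepsilon\le1/480$ and $\max(k,b)\ge\varepsilon^{-3}$. There is a weighted instance for which every $(\varepsilon,k)$-embedding has dimension $\Omega(\varepsilon^{-2}\log(kb))$.*

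*Proof.* Put $h=\max(k,b)$, $t=\lfloor(480\varepsilon)^{-2}\rfloor$ and $\gamma=t^{-1/2}\ge480\varepsilon$. Let $\mathbf e_0,\dots,\mathbf e_h$ be orthonormal. For each $t$-subset $I\subset[h]$, define
$$y_I=\sqrt{14}\,\mathbf e_0-\gamma\sum_{j\in I}\mathbf e_j.$$
For $j\in[h]$ we have $\|\mathbf e_j-y_I\|=4+\gamma'\mathbf 1[j\in I]$, where $\gamma'=\sqrt{16+2\gamma}-4\in[\gamma/5,\gamma/4]$.

We define the instance, together with a test solution for each $j\in[h]$ and each point $y$.

- If $h=k$, put $A_j=\mathbf e_j$ with weight $1/\Phi(\mathbf 1_{\{j\}})$ for $j\le k$. All other points have weight zero. The test solution serves $A_j$ by $y$, and each other point of positive weight by itself.
- Otherwise, take $x$ and $G_1,\dots,G_b$ from Definition 1.2, with $\Phi(x)=1$, and let $w=x$. Place the points of $G_j$ at $\mathbf e_j$ and all remaining points at $0$. The test solution serves $G_j$ by $y$, and everything else by $0$.

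Let $f$ be an $(\varepsilon,k)$-embedding into $\mathbb R^m$, and fix $j$. The test solution costs $F(\|\mathbf e_j-y\|)$, and its image costs $\tilde F(\|f(\mathbf e_j)-f(y)\|)$, for two functions $F,\tilde F$ that do not depend on $y$. Both functions are convex, nondecreasing and 1-Lipschitz, and both are at least $s/2$ at $s$. Moreover $F(0)\le1$, and the choice $y=\mathbf e_j$ shows that $\tilde F(0)\le5/4$.

Since $F(4)\ge2$, convexity gives $F(4+\gamma')-F(4)\in[\gamma/20,\gamma/4]$. Let $s_{j,I}=\|f(\mathbf e_j)-f(y_I)\|$. Then
$$\tilde F(s_{j,I})=F(\|\mathbf e_j-y_I\|)\pm6\varepsilon\in[7/4,\,6].$$
Hence $s_{j,I}\in[1/2,12]$. By convexity, $\tilde F$ has slope at least $1/24$ to the right of each $s_{j,I}$. As $12\varepsilon\le\gamma/40$, we obtain
$$s_{j,I}-s_{j,I'}\ge\gamma/40\ \text{ if }j\in I\setminus I',\qquad|s_{j,I}-s_{j,I'}|\le8\gamma\ \text{ for all }I,I'.$$

Consider the vectors $(s_{j,I}^2)_{j\in[h]}$, one for each $I$. Their pairwise $\ell_\infty$ distances lie between $\gamma/40$ and $192\gamma$. Expanding the squares shows that they all lie in a subspace of dimension at most $m+2$. Comparing volumes in that subspace gives $\binom ht\le C^{m+2}$. Since $t\le h^{2/3}$,
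$$m+2\gtrsim t\log(h/t)\gtrsim\varepsilon^{-2}\log(kb).\qquad∎$$

We make no claim of tightness when $\max(k,b)<\varepsilon^{-3}$.

Nonlinearity and data dependence are both needed, even for $k$-median. If $m<d$, a linear map fails on a single point with a center displaced along its kernel (see also [11]).

For data dependence, let the data be the $n$ vertices of a regular simplex, with all the weight on one vertex. An embedding must preserve the distances from that vertex to all the others. Suppose one distribution over maps succeeds with probability $1/2$ for every choice of the vertex. Then some map preserves all distances among at least $n/2$ vertices, and comparing volumes gives $m=\Omega(\log n)$.

## C A Brief Remark on Min-Sum Clustering

The min-sum cost of a partition is the sum of the distances over all unordered pairs of points in a common part. This objective has no centers, but Lemma 5.1 still applies, because every data point can play the role of $y$. As in [9], we orient each pair according to the sizes of the optimal clusters.

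**Theorem C.1.** *Every point set has a map into $O(\varepsilon^{-2}\log k)$ dimensions that preserves the min-sum cost of every partition into at most $k$ parts up to a factor $1\pm\varepsilon$.*

*Proof.* Fix an optimal partition, and let $n_i$ be the size of the part containing $i$. Then $\sum_j1/n_j\le k$. In each part, choose a point minimizing the sum of distances to that part. Let $c_i$ be the distance from $A_i$ to the point chosen in its part. By averaging,
$$W:=\sum_in_ic_i\le2\,\mathrm{OPT}.$$
Put $\mu_i=n_ic_i/W$, or take any $\mu$ if $W=0$.

Let $Z$ consist of the chosen points and of the set from Lemma 2.2 with $\delta=1/k$. Then $r_i\le c_i$. Apply Lemma 5.1 with $p=2+\log_2k$ and $B=f(A)$, and let $\xi^j$ be the vector it provides for $y=A_j$. Define
$$h_{ij}=2\cdot\mathbf 1\big[r_i>4\|A_i-A_j\|\big]+\xi_i^j\,\mathbf 1[\xi_i^j>2].$$
Then $\sum_i\mu_ih_{ij}\le2/k+2^{1-p}\le3/k$ for each $j$. The map $f$ changes the distance between $A_i$ and $A_j$ by at most $\varepsilon(9\|A_i-A_j\|+c_ih_{ij})$.

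Label each pair so that $n_j\le n_i$, which gives $c_i\le W\mu_i/n_j$. Summing over all pairs,
$$\sum c_ih_{ij}\le\sum_j\frac W{n_j}\cdot\frac3k\le3W\le6\,\mathrm{OPT}.$$
The cost of any partition therefore changes by at most $15\varepsilon$ times its value. Running the argument with $\varepsilon/15$ in place of $\varepsilon$ gives the theorem. ∎
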